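# Learning Near-Optimal Sparse Representations from Projections Needs Superpolynomially Many Dimensions in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning is often accelerated by projecting the data to a low dimension. For $m$-means clustering, $O(\varepsilon^{-2}\log(m/\varepsilon))$ random projections are known to suffice. We show that $\ell_1$ dictionary learning with $m$ codewords and penalty $\lambda$ has no such guarantee: on worst-case unit-norm data, no dimension polynomial in $1/\lambda$, $1/\varepsilon$ and $\log m$ is enough. For small $\lambda$, relative accuracy $\varepsilon=\lambda^{15}$ and some $m\le e^{1/\lambda}$, a Gaussian projection to $\exp(\lambda^{-c})$ dimensions fails to preserve even the optimal value. Moreover, no algorithm that sees this many adaptively chosen projections can reliably find near-optimal weights, or $m$ near-optimal codewords given as linear combinations of the data. These lower bounds use a recent preprint theorem on unitary synthesis, together with proofs of proximity. Conversely, $(2/\lambda\varepsilon)^{O(1/\lambda)}\log(2m)$ projections suffice for all unit-norm data. So for each fixed penalty the dimension is polynomial in $1/\varepsilon$, and at accuracy $\lambda^{15}$ an exponential in a power of $1/\lambda$ is unavoidable.

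## 1 Introduction

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ hold $n$ data points of unit length. Sparse coding [2] looks for a dictionary $B=[b_1,\dots,b_m]$ and weights $W=[w_1,\dots,w_n]$ that attain

$$
\operatorname{opt}(X)=\min_{B,W}\ \frac1n\Big(\frac12\|X-BW\|_F^2+\lambda\|W\|_1\Big)\quad\text{s.t. }\|b_i\|\le1,\ i=1,\dots,m. \tag{1}
$$

Here $\|W\|_1$ is the sum of the absolute entries. Unmarked norms are Euclidean or spectral.

Xiang, Xu and Ramadge [1] proposed solving (1) on random projections $TX\in\mathbb R^{d\times n}$, drawn in stages, and then regressing $X$ on the learned weights to obtain codewords in the original space. They supported this by showing that projections preserve geometric properties of structured data. This leaves a basic question. How large must $d$ be before the projected data determine a nearly optimal solution of (1)?

One expects a small answer. For $m$-means clustering, $d=O(\varepsilon^{-2}\log(m/\varepsilon))$ works for every data set [3]. Under a generative sparse model, a dictionary learning algorithm can also be run on compressed signals [6]. For arbitrary data, however, the known reductions for constrained low-rank approximation [4] and for $\ell_0$ dictionary learning [5] keep at least $m$ dimensions. The natural conjecture is that $d=\operatorname{poly}(1/\lambda,1/\varepsilon,\log m)$ always suffices for (1).

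We disprove this conjecture in a strong form. It would not be enough to exhibit one weight matrix whose cost is distorted, because a sensible algorithm might never choose it. We show that the global optimum itself moves, and that the information needed to find good weights is absent from the projections.

First (§2), we prove an upper bound that is logarithmic in $m$ and state the lower bound. The upper bound combines a rescaling familiar from matrix factorization [7] with polynomial approximation of an inverse, as in [8]. Second (§3), we construct data on which the global optimum of (1) can be controlled, and on which choosing a dictionary amounts to choosing which unknowns of a linear system may be nonzero. Finally (§4, §5), we make this choice program a sparse circuit that must imitate a hidden orthogonal matrix. Short circuits exist by the recent solution [9] of the unitary synthesis problem [10]. A proof of proximity [12, 13] excludes circuits that could be bypassed cheaply. Writing a circuit as a chain of linear equations is borrowed from quantum complexity [14, 15].

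## 2 Learning from Projected Data

For any matrix $B$ with $m$ columns, let $\operatorname{cost}_X(B)$ be the objective of (1) after scaling the nonzero columns of $B$ to unit length and optimizing $W$ on the full data. Given $W$, let $D$ be diagonal with $D_{ii}=\sum_j|W_{ij}|$, and put

$$
A(W)=W^T(WW^T+\lambda D)^{\dagger},\qquad
\Phi_X(W)=\frac1{2n}\Big(\big\langle X^TX,\ I-A(W)W\big\rangle+\lambda\|W\|_1\Big).
$$

**Lemma 1.** *For every $X$ and every feasible pair $(B,W)$, the objective of (1) is at least $\Phi_X(W)$, and $\Phi_X(W)\ge\operatorname{cost}_X(XA(W))$. Hence $\operatorname{opt}(X)=\min_W\Phi_X(W)$.*

*Proof.* By ridge regression, $n\Phi_X(W)$ is the unconstrained minimum over $B$ of
$$\tfrac12\|X-BW\|_F^2+\tfrac\lambda2\sum_iD_{ii}(1+\|b_i\|^2),$$
attained at $XA(W)$. For feasible $B$, the second term is at most $\lambda\|W\|_1$. For any $B$, it is at least $\lambda\sum_iD_{ii}\|b_i\|$. This is the penalty after normalizing the codewords and rescaling the rows of $W$ to compensate. □

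Throughout, $T\in\mathbb R^{d\times p}$ has independent $N(0,1/d)$ entries. As in [1], the projected points are renormalized: $Y$ has columns $Tx_j/\|Tx_j\|$. An optimal weight vector for a unit data point has $\|w\|_1\le1/(2\lambda)$, by comparison with $w=0$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $X$ have unit columns, let $0<\lambda,\varepsilon,\rho<1$, and let $d\ge(2/\lambda\varepsilon)^{C/\lambda}\log(2m/\rho)$. With probability at least $1-\rho$,*
$$|\operatorname{opt}(Y)-\operatorname{opt}(X)|\le\varepsilon\operatorname{opt}(X),$$
*and every feasible pair $(B',W)$ for $Y$ with objective at most $\alpha\operatorname{opt}(Y)$ and all $\|w_j\|_1\le1/\lambda$ satisfies*
$$\operatorname{cost}_X(XA(W))\le\alpha(1+2\varepsilon)\operatorname{opt}(X).$$

Theorem 1 and the remaining lemmas are proved in the supplemental material. The next definition lets us ask whether a better algorithm could remove the exponential factor.

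**Definition 1.** *A learner with $d$ measurements chooses $t_1,\dots,t_d\in\mathbb R^p$ and observes $t_1^TX,\dots,t_d^TX$. It then outputs $B_0\in\mathbb R^{p\times m}$ and $A\in\mathbb R^{n\times m}$, and its dictionary is $B_0+XA$. It may be adaptive, randomized and computationally unbounded.*

This covers the incremental projections and least squares codewords of [1]. It also covers solving the projected problem exactly. By Lemma 1, outputting weights $W$ and fitting the best feasible dictionary on the full data does no better than outputting $A(W)$. Our main result is the following.

**Theorem 2.** *There is an absolute $c>0$ such that, for every sufficiently small $\lambda$ and $\varepsilon=\lambda^{15}$, there are $m,n,p\le e^{1/\lambda}$ for which the following hold. All data matrices below have unit columns.*

*(a) There is an $X$ such that $\mathbb E\operatorname{opt}(TX)\le(1-\varepsilon)\operatorname{opt}(X)$ for every $d\le\exp(\lambda^{-c})$. If also $d\ge\lambda^{-32}$, then $\operatorname{opt}(Y)\le(1-\varepsilon)\operatorname{opt}(X)$ with probability at least $0.99$.*

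*(b) There is a distribution on $X$ such that the dictionary $B$ of any learner with $d\le\exp(\lambda^{-c})$ measurements satisfies $\operatorname{cost}_X(B)>(1+\varepsilon)\operatorname{opt}(X)$ with probability at least $0.99$.*

The quantities $1/\varepsilon$, $\log m$, $\log n$ and $\log p$ are all polynomial in $1/\lambda$. So no polynomial in these and $1/\lambda$ is a sufficient dimension.

## 3 Reducing Subset Selection to Dictionary Learning

Let $\kappa\ge2$ be an absolute constant, on which $O(\cdot)$ may depend.

**Definition 2.** *A system of size $M$ has vector unknowns $z_v$, weights $\mu_v$, and a random equation $s\cdot z=y$, where $s\cdot z=\sum_vs_vz_v$. We require that:*

- *the $\mu_v$ are powers of two, are at least $1/M$, and sum to $1$;*
- *each equation has probability a multiple of $1/M$;*
- *$s$ has at most $\kappa$ nonzero entries, $|s_v|\le1$ and $\|y\|\le1$;*
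- *$\Pr[s_v\ne0]\le\kappa\mu_v$ for every $v$.*

We want to solve such a system with $z$ supported on a set $I$ of weight $\mu(I)=1/2$. Lower bounds will use the Huber loss

$$\psi(r)=\max_{\|R\|\le1}\ \langle R,r\rangle-\tfrac12\|R\|^2. \tag{2}$$

It is convex and $1$-Lipschitz. It is at most $\frac12\|r\|^2$, with equality when $\|r\|\le1$.

**Lemma 2.** *Let $\lambda$ be sufficiently small and $\delta=\lambda^7$. For a system of size $M$, there are $m,n\le(M/\lambda)^{O(1)}$, a number $c_0$, and unit data points $x_j=(h_j,\delta y_j)$, where each $y_j$ is a target of the system or zero. The upper blocks $h_j$ have dimension $2m+n$. They and $c_0$ depend on the targets only through their norms. Moreover:*

*(i) If $\mu(I)=1/2$, $z$ is supported on $I$, and all $\|z_v\|\le2$, then*
$$\operatorname{opt}(X)\le c_0+\tfrac{\delta^2}2\Big(\mathbb E\,\tfrac12\|y-s\cdot z\|^2+O(\lambda)\Big).$$

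*(ii) For every $B$ with $m$ columns there is a random pair $(I,z)$, independent of the equation, with $z$ supported on $I$ and $\mathbb E\mu(I)\le1/2$, such that*
$$\operatorname{cost}_X(B)\ge c_0+\tfrac{\delta^2}2\Big(\mathbb E\,\psi(y-s\cdot z)-O(\lambda)\Big).$$
*The law of $I$ depends only on the directions of the upper blocks of the columns of $B$.*

The idea is to give each unknown a large cluster of orthonormal *tags*. A data point combines one random tag for each unknown in an equation, and carries the target as a faint signal. There are twice as many tags as codewords. A good dictionary must therefore pick half of the tags, and the signals carried by its codewords act as the unknowns.

The change of loss between (i) and (ii) matters. A dictionary can abandon a few data points at bounded cost. If a circuit could concentrate its signal on a few wires, it would be cheap to break the equations there. The next section rules this out.

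## 4 Hiding an Orthogonal Matrix in the Choice of Codewords

We use two results from the literature. The first is the main theorem of the preprint [9]; an exposition appears in [11, Appendix B].

**Unitary synthesis [9].** *For every $q$ there is a quantum circuit with $\operatorname{poly}(q)$ qubits and gates, each gate being a Hadamard, $\operatorname{diag}(1,e^{\pm i\pi/4})$, CNOT, or a call $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$, with the following property. For every unitary on $q$ qubits, some Boolean $f$ brings the circuit's channel within diamond norm $1/2$ of the unitary's channel. Work qubits start at zero and are discarded, and the norm carries no factor $1/2$.*

**Proofs of proximity [13, §9]; see also [12].** *For every satisfiable Boolean circuit there is a polynomially long list of constraints, each on $O(1)$ input or auxiliary bits, with two properties. Every accepted input extends to an assignment satisfying all constraints. If an input has relative Hamming distance $\alpha$ from the accepted set, every extension violates an $\Omega(\alpha)$ fraction of them.*

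Let $\mathcal G\subset O(2)$ be the group of order 16 generated by rotation through $\pi/4$ and the coordinate swap. It contains the Hadamard matrix. A *step* is an orthogonal matrix that applies elements of $\mathcal G$ to disjoint pairs of coordinates.

For $N=2^b$, layer $t$ pairs the coordinates of $\mathbb R^N$ whose indices differ in one specified bit. The specified bit runs periodically through $1,\dots,b,b,\dots,1$. A *program* is a sequence $S_1,\dots,S_L$ of steps on these fixed pairings.

For a power of two $k$ and $Q=N/(32k)$, fix a matrix $J\in\{0,1\}^{N\times k}$ whose columns have disjoint supports of size $Q$. A program *computes* the contraction $V=J^TS_L\cdots S_1J/Q$. It is *flat* if, for every $0\le t\le L$, all rows of
$$S_t\cdots S_1J\qquad\text{and}\qquad(S_L\cdots S_{t+1})^TJ$$
have norm at most $1$.

**Lemma 3.** *For every power of two $k\ge4$ there are $L\le(\log_2k)^{O(1)}$ and $N\le2^L$ such that every $U\in O(k)$ satisfies $\|U-V\|\le1/2$ for the matrix $V$ computed by some flat program.*

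Next we build a system whose good supports are the flat programs. Let $U_0=[I_k\ 0]$, and let $U_1$ be any $k\times2k$ matrix with orthonormal rows. Let $\varphi$ be a sufficiently small power of two, and put

$$\nu=\varphi^4,\qquad\gamma=\frac1{64(L+1)^2},\qquad\operatorname{corr}(V)=\frac1k\langle U_1,VU_0\rangle\in[-1,1].$$

**Lemma 4.** *There is a system of size $(NL/\varphi)^{O(1)}$, with targets in $\mathbb R\oplus\mathbb R^{2k}$, that depends on $U_1$ only through targets equal to $\nu$ times a row of $U_1$. All rows occur equally often in this role. Moreover:*

*(i) For every flat program, computing $V$, there are $I$ with $\mu(I)=1/2$ and $z$ supported on $I$, with all $\|z_v\|\le2$, such that*
$$\mathbb E\,\tfrac12\|y-s\cdot z\|^2\le\frac\varphi4+\nu^2\big(\gamma(1-\operatorname{corr}V)+O(\varphi)\big).$$

*(ii) For every set $I$ there is a contraction $V_I$, not depending on $U_1$, such that every $z$ supported on $I$ satisfies*
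$$\mathbb E\,\psi(y-s\cdot z)\ge\frac\varphi2(1-\mu(I))+\nu^2\big(\gamma(1-\operatorname{corr}V_I)-O(\varphi)\big).$$

## 5 What the Projections Cannot See

*Proof of Theorem 2.* Choose $\varphi\in[\lambda^{1/9},2\lambda^{1/9}]$ and $\log_2k=\lfloor\lambda^{-2c}\rfloor$. For a small enough absolute $c$ and all small $\lambda$, Lemma 3 gives $L+1\le\lambda^{-1/20}/8$. Then
$$\gamma\ge\lambda^{1/10},\qquad\varphi=o(\gamma),\qquad\lambda\le\varphi\nu^2,\qquad\exp(\lambda^{-c})\le\sqrt k.$$

Apply Lemma 2 to the system of Lemma 4. The resulting $m,n,p$ are at most $\exp(O(\lambda^{-1/20}))\le e^{1/\lambda}$. Write $X_U$ for the data obtained from $U_1=[U\ 0]$ with $U\in O(k)$, and $X_\perp$ for the data obtained from $U_1=[0\ I_k]$. All of these have the same upper block. Set
$$c_1=c_0+\delta^2\varphi/8,\qquad\Gamma=\delta^2\nu^2\gamma/2.$$
Since $14+\frac89+\frac1{10}<15$, we have $\varepsilon=o(\Gamma)$. Also $\operatorname{opt}\le1/2$ for unit data.

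The program of Lemma 3 has $\operatorname{corr}V=\langle U,V\rangle/k\ge1/2$. Parts (i) of Lemmas 2 and 4 therefore give

$$\operatorname{opt}(X_U)\le c_1+\Gamma\big(\tfrac12+o(1)\big). \tag{3}$$

Parts (ii) give, for each of these data matrices and every dictionary $B$,

$$\operatorname{cost}_X(B)\ge c_1+\Gamma\big(1-\operatorname{corr}\bar V-o(1)\big). \tag{4}$$

Here $\bar V=\mathbb EV_I$ is a contraction determined by the upper block of $B$. The $o(1)$ terms are uniform in $U$ and $B$.

**Part (b).** Let $U$ be Haar distributed. A measurement $t^TX_U$ is a known function of $t$ and $Ut'$, where $t'\in\mathbb R^k$ is a block of $t$. Reveal $Ut'$ itself to the learner.

Condition on the learner's randomness and on all answers. Then $U$ is known on a subspace $\mathcal S$ of dimension at most $d$. On $\mathcal S^\perp$ it is a uniformly random isometry onto $(U\mathcal S)^\perp$. The upper block of $B_0+X_UA$ is now fixed, and hence so is $\bar V$.

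The part of $\langle U,\bar V\rangle$ coming from $\mathcal S$ is at most $d\le\sqrt k$. The remaining part has second moment at most $1$. Thus $\operatorname{corr}\bar V\le1/4$ with probability $1-O(k^{-2})$. On this event, (3) and (4) give
$$\operatorname{cost}_{X_U}(B)-\operatorname{opt}(X_U)\ge\Gamma/5>\varepsilon\operatorname{opt}(X_U).$$

**Part (a).** Take $X=X_\perp$. Here $\operatorname{corr}$ vanishes identically, so (3) and (4) imply

$$\operatorname{opt}(X_\perp)\ge\operatorname{opt}(X_U)+\Gamma/3\quad\text{for every }U. \tag{5}$$

We couple the projections of these data sets. Write $T=[T_0\ G_1\ G_2]$, where $G_1$ and $G_2$ act on the last two blocks of $k$ coordinates. Draw $T_0$, $G_1$ and a Haar matrix $U$ independently. Let $G_1=P_1O_1$ be the polar decomposition, with $P_1=(G_1G_1^T)^{1/2}$. For an independent copy $P_2$ of $P_1$, set $G_2=P_2O_1U^T$. The frame $O_1U^T$ is uniform and independent of $G_1$, so $T$ has the required Gaussian law. The matrix $TX_U$ does not involve $G_2$.

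The matrices $TX_\perp$ and $TX_U$ differ only through the targets that come from $U_1$. Hence

$$
\frac1n\mathbb E\|TX_\perp-TX_U\|_F^2\le\frac1k\mathbb E\|P_2-P_1\|_F^2\le\frac{2d}{k^2}\,\mathbb E\Big\|G_1G_1^T-\frac kdI\Big\|_F^2=\frac{2(d+1)}k. \tag{6}
$$

Given $U$, let $W_U$ minimize $\Phi_{X_U}$. By Lemma 1, $\operatorname{opt}(TX_U)\le\Phi_{TX_U}(W_U)$. Up to an additive constant, the right side is a Gaussian quadratic form. It has mean $\operatorname{opt}(X_U)$ and variance $O(1/d)$.

By (1), $\sqrt{2\operatorname{opt}(\cdot)}$ is $1$-Lipschitz for the norm $\|\cdot\|_F/\sqrt n$. So (6) gives
$$\mathbb E\operatorname{opt}(TX_\perp)\le\sup_U\operatorname{opt}(X_U)+O(k^{-1/4}).$$
With (5), this proves the first claim.

Renormalizing moves each column by at most $\sqrt{2/d}$ in root mean square. By the Markov and Chebyshev inequalities, with probability at least $0.99$,
$$\operatorname{opt}(Y)\le\sup_U\operatorname{opt}(X_U)+O(k^{-1/4}+d^{-1/2}).$$
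For $d\ge\lambda^{-32}$ the error is $o(\Gamma)$, and (5) proves the second claim. □

## 6 Conclusion

For a fixed penalty, random projection preserves $\ell_1$ dictionary learning in a dimension that is logarithmic in the dictionary size and polynomial in $1/\varepsilon$. No such polynomial bound holds uniformly in $1/\lambda$. This failure affects the optimal value and every learner covered by Definition 1.

The lower bound concerns constructed data, accuracy $\lambda^{15}$ and a budget of $m$ codewords. It does not predict behavior on natural images, and it does not cover algorithms that keep iterating on the full data. We leave open whether it persists at constant accuracy, and what the correct power of $1/\lambda$ in the exponent is.

## References

[1] Z. J. Xiang, H. Xu, and P. J. Ramadge. Learning sparse representations of high dimensional data on large scale dictionaries. In *NIPS*, 2011.

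[2] B. A. Olshausen and D. J. Field. Sparse coding with an overcomplete basis set: A strategy employed by V1? *Vision Research*, 37(23), 1997.

[3] K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *STOC*, 2019.

[4] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

[5] G. Dexter, P. Drineas, D. P. Woodruff, and T. Yasuda. Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming. arXiv:2310.19068, 2023.

[6] K. Schnass and F. Teixeira. Compressed dictionary learning. arXiv:1805.00692, 2018.

[7] F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

[8] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

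[9] OpenAI. Polynomial-time unitary synthesis from a Boolean oracle. Preprint, github.com/openai/math, October 2026.

[10] S. Aaronson and G. Kuperberg. Quantum versus classical proofs and advice. *Theory of Computing*, 3, 2007.

[11] E. He, F. Ou, and M. Zhao. unitaryQIP = unitaryPSPACE. arXiv:2611.02819, 2026.

[12] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 36(4), 2006.

[13] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[14] A. Kitaev, A. Shen, and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[15] A. W. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Physical Review Letters*, 103, 2009.

[16] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

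## Supplemental Material

### A Proof of Theorem 1

For unit $x$ and feasible $B$, we have $\|x-Bw\|\ge(1-\|w\|_1)_+$. Hence $\operatorname{opt}(X)\ge\lambda-\lambda^2/2\ge\lambda/2$. By Lemma 1, both claims follow if

$$|\Phi_X(W)-\Phi_Y(W)|\le\varepsilon\lambda/2\quad\text{whenever all }\|w_j\|_1\le1/\lambda. \tag{7}$$

Delete the zero rows of $W$ and put $S=W^T(\lambda D)^{-1}W$. This matrix is positive semidefinite, has rank at most $m$, and has absolute row sums at most $\lambda^{-2}$. Also $A(W)W=S(I+S)^{-1}$.

Let $\xi=\varepsilon\lambda/4$ and $t=\lceil\lambda^{-1}\ln(2/\xi)\rceil$. With $\mathcal T_j$ the Chebyshev polynomials, define
$$q(a)=\frac a{1+a}\Big(1-\frac{\mathcal T_t(1-2\lambda^2a)}{\mathcal T_t(1+2\lambda^2)}\Big).$$
This is a polynomial of degree $t$ with $q(0)=0$. Since $\mathcal T_t(1+2\lambda^2)\ge\frac12(1+2\lambda)^t\ge1/\xi$, it is within $\xi$ of $a/(1+a)$ on $[0,\lambda^{-2}]$. In particular $|q|\le2$ there, so $\|q(S)\|_F\le2\sqrt m$.

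The coefficients of $q$ in the basis $\mathcal T_j(1-2\lambda^2a)$ are at most $4$ in absolute value. The matrix $I-2\lambda^2S$ has absolute row sums at most $3$. The Chebyshev recurrence bounds those of $\mathcal T_j(I-2\lambda^2S)$ by $7^j$. So $q(S)$ has absolute row sums at most $5\cdot7^t$.

Put $\eta=\varepsilon\lambda/(2\cdot7^{t+1})$ and $E=X^TX-Y^TY$. Let $E'$ keep the entries of $E$ that exceed $\eta$ in absolute value. The standard Johnson–Lindenstrauss tail bound gives $\mathbb E\|E'\|_F^2\le O(n^2)e^{-\Omega(\eta^2d)}$. For the stated $d$, Markov's inequality gives $\|E'\|_F\le\eta n/\sqrt m$ with probability at least $1-\rho$. This event does not involve $W$. On it,
$$|\langle E,A(W)W\rangle|\le2\xi n+5\cdot7^t\eta n+2\eta n\le\varepsilon\lambda n.$$
Since $\operatorname{tr}E=0$, (7) follows. □

### B Proof of Lemma 2

**The data.** Let $K$ be the least power of two that is at least $M^2\delta^{-15}$. Put $m=K/2$ and $\beta=1/(4\kappa)$. The tags are the coordinate vectors of $\mathbb R^K$. Partition them into clusters, with $K\mu_v$ tags for unknown $v$. Draw a pair $(c,y)$ by one of two equally likely rules.

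1. Draw an equation $(s,y)$ and an independent uniform tag $a_v$ from each cluster. Set $c=\beta\sum_vs_va_v$.
2. Draw $v\sim\mu$ and two independent uniform tags $a,a'$ from its cluster. Set $y=0$ and $c=\beta t_v(a-a')$, where $2t_v^2=\kappa-\mathbb E[s_v^2]/\mu_v\ge0$.

All probabilities are multiples of $1/n$ for $n=2MK^\kappa$, so we list $n$ equally likely outcomes. Let $\theta=\operatorname{sign}(c)$ entrywise, and set
$$h=c+\lambda\theta+f.$$
Here $f$ lies along a new coordinate private to the data point, and its length makes $(h,\delta y)$ a unit vector. The vector $\theta$ plays the role of the Lasso dual solution in [1, §2].

Let $\sigma=\beta^2\kappa/(2K)$. Condition on the equation in rule 1, or on $v$ in rule 2. The conditional covariances of $c$ average to $\sigma(I-P_0)$, where $P_0$ projects onto the vectors that are constant on clusters and has rank at most $M$. The conditional means have squared norm at most $M/K$. Thus

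$$\mathbb E\,cc^T\text{ is within }2M/K=O(\delta^3)\text{ of }\sigma I_K\text{ in trace norm.} \tag{8}$$

A given tag lies in the support of $c$ with probability $O(1/K)$. A given pair of distinct tags does so with probability at most $2(M/K)^2$. Define $c_0=\frac12\mathbb E\|h\|^2-\frac12\sigma m$.

**Part (i).** For each $v\in I$ and each tag $a$ in its cluster, use the codeword $(a,\delta z_v/\beta)$. There are exactly $m$ of these. Let $P$ project onto their tags, and use the coordinates of $Pc$ as weights. Then
$$\tfrac12\|h-Pc\|^2+\lambda\|Pc\|_1=\tfrac12\|h\|^2-\tfrac12\|Pc\|^2,$$
whose mean is $c_0+O(\delta^3)$ by (8). The lower residual is $\delta(y-s\cdot z)$ under rule 1 and zero under rule 2. Normalizing the codewords adds $O(\lambda\delta^2)$ to the penalty.

**Part (ii).** Normalize $B$ and write its columns as $(\bar b_i,\delta\zeta_i)$. Call codeword $i$ *attached* to tag $a$ if $\bar b_i\ne0$ and $|\langle a,\bar b_i\rangle|\ge0.9\|\bar b_i\|$. A codeword is attached to at most one tag, and we choose its sign to make that inner product positive. A tag is *owned* if exactly one codeword is attached to it.

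Pick one uniform tag from each cluster, independently. Let $I$ be the set of clusters whose pick is owned. Then $\mathbb E\mu(I)\le m/K=1/2$, and the law of $I$ has the stated dependence on $B$. If $\operatorname{cost}_X(B)>c_0+\delta^2$, take $z=0$ and we are done. Assume otherwise.

For each data point let $w$ be an optimal weight vector, and put $r=\sum_iw_i\bar b_i$ and $\zeta w=\sum_iw_i\zeta_i$. Then $\|w\|_1\le1/(2\lambda)$ and $\|r\|\le2$. The cost of the point is exactly

$$
\tfrac12\|h\|^2-\Big[\langle c+f,r\rangle-\tfrac12\|r\|^2\Big]+\lambda\big(\|w\|_1-\langle\theta,r\rangle\big)+\tfrac{\delta^2}2\|y-\zeta w\|^2. \tag{9}
$$

*Step 1: bounding the terms of (9).* Let $\Pi$ project onto the span of the $\bar b_i$. The bracket is at most $\frac12\|\Pi(c+f)\|^2$. The private vectors are orthogonal, so $\mathbb E\|\Pi f\|^2\le m/n\le1/K$. With (8), this shows
$$\Xi:=\tfrac12\sigma m-\mathbb E\big[\langle c+f,r\rangle-\tfrac12\|r\|^2\big]\ge-O(\delta^3).$$

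Let $\alpha_i$ be the largest $|\langle a,\bar b_i\rangle|$ over tags $a$ in the support of $c$, or zero if $c=0$. Put $G=\sum_i|w_i|(1-\alpha_i)\ge0$.

A codeword has at most $\delta^{-6}$ tag coordinates larger than $\delta^3$ in absolute value. So the probability that some codeword has two such coordinates in the support of $c$ is at most $2m\delta^{-12}(M/K)^2=O(\delta^3)$. Outside this event, $|\langle\theta,\bar b_i\rangle|\le\alpha_i+\kappa\delta^3$ for all $i$. On it, the bound $\alpha_i+\kappa$ holds. Averaging (9) gives

$$
\operatorname{cost}_X(B)-c_0\ge\Xi+\lambda\,\mathbb EG+\tfrac{\delta^2}2\mathbb E\|y-\zeta w\|^2-O(\delta^3). \tag{10}
$$

In particular, $\Xi=O(\delta^2)$ and $\mathbb EG=O(\delta^2/\lambda)$.

*Step 2: identifying the weights.* If $\alpha_i\ge0.9$, then $i$ is attached to a tag $a(i)$ in the support of $c$, and $\|\bar b_i-a(i)\|^2\le2(1-\alpha_i)$. Let $\omega=\sum_{i:\alpha_i\ge0.9}w_ia(i)$. By Cauchy–Schwarz,
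$$\|r-\omega\|^2\le\Big(\sum_i|w_i|\sqrt{10(1-\alpha_i)}\Big)^2\le10\|w\|_1G.$$
Hence $\mathbb E\|r-\omega\|^2=O(\delta^2/\lambda^2)$, and replacing $r$ by $\omega$ changes $\Xi$ by $O(\delta/\lambda)$.

Let $P'$ project onto the $m'\le m$ tags that have an attached codeword. Since $\omega=P'\omega$,
$$\langle c+f,\omega\rangle-\tfrac12\|\omega\|^2=\tfrac12\|P'c\|^2-\tfrac12\|P'c-\omega\|^2.$$
Using (8), we obtain

$$\sigma(m-m')+\mathbb E\|P'c-\omega\|^2=O(\delta/\lambda)=O(\lambda^6). \tag{11}$$

Define $w_i^\circ=\langle c,a\rangle$ if codeword $i$ owns tag $a$, and $w_i^\circ=0$ otherwise. At most $m-m'$ tags have several attached codewords. By (11), the support of $c$ meets one of them with probability $O(\lambda^6)$, and in that case $\|w-w^\circ\|_1=O(1/\lambda)$. In all other cases,
$$\|w-w^\circ\|_1\le10G+\sqrt\kappa\,\|P'c-\omega\|.$$
Therefore $\mathbb E\|w-w^\circ\|_1=O(\lambda^3)$.

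*Step 3: reading off the unknowns.* Let $\zeta_i'=\zeta_i$ if $\|\zeta_i\|\le\lambda^{-2}$, and $\zeta_i'=0$ otherwise. The norm constraint gives $\delta^2\|\zeta_i\|^2\le1-\alpha_i^2\le2(1-\alpha_i)$. Hence
$$\mathbb E\|\zeta w-\zeta'w^\circ\|\le2\lambda^2\delta^{-2}\,\mathbb EG+\lambda^{-2}\,\mathbb E\|w-w^\circ\|_1=O(\lambda).$$
Since $\psi$ is $1$-Lipschitz and at most $\frac12\|\cdot\|^2$, (10) yields
$$\operatorname{cost}_X(B)\ge c_0+\delta^2\big(\mathbb E\psi(y-\zeta'w^\circ)-O(\lambda)\big).$$

Set $z_v=\beta\zeta_i'$ if codeword $i$ owns the tag picked from cluster $v$, and $z_v=0$ for $v\notin I$. Under rule 1, $y-\zeta'w^\circ$ has the law of $y-s\cdot z$. Dropping the nonnegative contribution of rule 2 proves (ii). □

### C Proof of Lemma 3

**A circuit that need not be flat.** The matrix $H=\begin{pmatrix}0&U^T\\U&0\end{pmatrix}$ has eigenvalues $\pm1$ with equal multiplicity. So $H=O^TZO$, where $O$ is orthogonal and $Z$ is the sign operator on the first qubit.

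Let $\mathcal C$ be the synthesis circuit for $O$. On every input state, the expectation of $Z$ on the output of $\mathcal C$ is within $1/2$ of the expectation of $H$ on the input. Thus the compression of $\mathcal C^*Z\mathcal C$ to zero work qubits is within $1/2$ of $H$ in spectral norm.

Separate real and imaginary parts. Every gate then becomes a step on $\mathbb R^{N_0}$, where $N_0$ is a power of two. Taking the lower left block of the real part gives steps $C_1,\dots,C_\ell$ and coordinate inclusions $\iota_0,\iota_1:\mathbb R^k\to\mathbb R^{N_0}$ with
$$\|\iota_1^TC_\ell\cdots C_1\iota_0-U\|\le\tfrac12.$$
Both $\ell$ and $\log N_0$ are polynomial in $\log k$ and do not depend on $U$.

**Flattening.** Put $F_j=C_j\cdots C_1\iota_0$ and $F_j'=(C_\ell\cdots C_{j+1})^T\iota_1$. Both have orthonormal columns, and $C_j$ takes both from time $j-1$ to time $j$. Let $e_{ji}\le1$ be the larger of the squared norms of their $i$th rows, so that $\sum_ie_{ji}\le2k$.

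Set $N=32N_0$, so $Q=N_0/k$. Let $n_{ji}$ be the least power of two that is at least $\max(1,Qe_{ji})$. Then $n_{ji}\le Q$ and $\sum_in_{ji}\le5N_0$.

At time $j$, store coordinate $i$ as $n_{ji}$ equal copies, each scaled by $n_{ji}^{-1/2}$, in separate coordinates of $\mathbb R^N$. Unused coordinates hold zero. This encoding is an isometry. Hadamard gates between the copies and unused coordinates double a multiplicity, and the inverse operation halves it.

To simulate $C_j$ on a pair $\{i,i'\}$, raise both multiplicities to the largest of $n_{j-1,i}$, $n_{j-1,i'}$, $n_{ji}$ and $n_{ji'}$. Apply the gate copy by copy. Then lower the multiplicities to $n_{ji}$ and $n_{ji'}$. Doing this for all pairs at once uses at most $20N_0$ coordinates and $2\log_2Q+1$ steps. Throughout, every row of the encodings of $\sqrt QF$ and $\sqrt QF'$ has norm at most $1$.

The input coordinates at time $0$ have multiplicity $Q$, as do the output coordinates at time $\ell$. Choose the initial layout so that $\sqrt Q\iota_0$ is encoded as $J$. Append a permutation so that $\sqrt Q\iota_1$ is finally encoded as $J$. The computed matrix is then $F_\ell'^TF_\ell$, which is within $1/2$ of $U$.

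Finally, one period of the fixed pairings contains a Beneš network, which realizes any permutation by swaps [16]. So any step can be performed in three periods: permute, apply the gates, and permute back. The extra layers only permute rows, so the program is flat. Identity layers make its length independent of $U$ and at least $\log_2N$. □

### D Proof of Lemma 4

**Items and tests.** Let $\mathcal P=[L]\times[N]\times\mathcal G$. Encode a program by bits $\xi_a$ for $a\in\mathcal P$, where $\xi_{t,i,g}=1$ if layer $t$ applies $g$ to the pair containing $i$. Exact arithmetic in $\mathbb Z[1/\sqrt2]$ decides in time $\operatorname{poly}(NL)$ whether a bit string encodes a flat program. The identity program is flat. Take a proof of proximity for this property.

For each constraint $\mathcal K$ and each local assignment $\alpha$ satisfying it, add a bit $\xi_{\mathcal K,\alpha}$. Replace $\mathcal K$ by the linear *tests*
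$$\sum_\alpha\xi_{\mathcal K,\alpha}=1,\qquad\sum_{\alpha:\,\alpha_a=1}\xi_{\mathcal K,\alpha}-\xi_a=0\quad\text{for each bit $a$ read by }\mathcal K.$$
Every flat program extends to a 0/1 solution of all tests. A violated constraint forces one of its $O(1)$ tests to fail by at least $1$.

Call the indices of all these bits *items*. Let $q_a$ be the fraction of tests that contain item $a$. Obtain $\pi_a$ by rounding
$$\frac1{C_0}\Big(q_a+\frac{\mathbf 1[a\in\mathcal P]}{|\mathcal P|}+\frac1{\#\text{items}}\Big)$$
up to a power of two. For a large constant $C_0$ the total is at most $1/2$. Add idle items, using the binary expansion of the remainder, to make it exactly $1/2$. Then give every item an idle twin of equal weight, so that $\pi$ is a probability distribution.

**The system.** Each item $a$ has two unknowns $z_{a^+},z_{a^-}$, each of weight $\pi_a/2$. Write
$$\bar z_a=\tfrac12(z_{a^+}+z_{a^-}),\qquad u_a=\tfrac12(z_{a^+}-z_{a^-}).$$
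Let $e_0$ be the unit vector of the first summand of $\mathbb R\oplus\mathbb R^{2k}$.

For $1\le t\le L$, define matrices $\mathrm{in}_t$ and $\mathrm{out}_t$ with $N$ rows. Row $i$ of $\mathrm{in}_t$ is $\sum_gu_{t,i,g}$. On a pair $(i,i')$ of layer $t$, the two rows of $\mathrm{out}_t$ are $\sum_gg\binom{u_{t,i,g}}{u_{t,i',g}}$. The boundary values, which lie in the second summand, are $\mathrm{out}_0=\nu JU_0$ and $\mathrm{in}_{L+1}=\nu JU_1$. Draw an equation as follows.

| Family | Probability | Equation |
|---|---|---|
| Circuit | $1/2$ | a uniform row of $r_t:=\mathrm{in}_{t+1}-\mathrm{out}_t=0$, with $t$ uniform in $\{0,\dots,L\}$ |
| Test | $1/2-2\varphi$ | a uniform test, with $\xi_a$ replaced by $\bar z_a$ and $1$ by $e_0$ |
| Presence | $\varphi$ | $z_v=e_0$, with $v\sim\mu$ |
| Balance | $\varphi$ | $u_a=0$, with $a\sim\pi$ |

Each item lies in at most three circuit equations. So Definition 2 holds with an absolute $\kappa$ and the stated size.

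Fix a flat program, computing $V$, and put
$$\Delta=\nu(JU_1-S_L\cdots S_1JU_0),\qquad R_t=\frac{(S_L\cdots S_{t+1})^T\Delta}{L+1}.$$
By flatness, every row of $R_t$ has norm at most $\nu$. Since $\|\Delta\|_F^2=2\nu^2Qk(1-\operatorname{corr}V)$,

$$\frac1{2(L+1)N}\sum_{t=0}^L\tfrac12\|R_t\|_F^2=\nu^2\gamma(1-\operatorname{corr}V). \tag{12}$$

If $u$ is supported on the items selected by the program, then $\mathrm{out}_t=S_t\,\mathrm{in}_t$. The sum $\sum_tS_L\cdots S_{t+1}r_t$ then telescopes to $\Delta$, so

$$\sum_t\langle R_t,r_t\rangle=\sum_t\|R_t\|_F^2. \tag{13}$$

**Part (i).** Extend the program's bits to a solution $\xi$ of the tests, assign the added idle items arbitrarily, and give each twin the complementary bit. Then $I=\{a^\pm:\xi_a=1\}$ has weight $1/2$.

Choose $u$ on the selected items of $\mathcal P$, and zero elsewhere, so that
$$\mathrm{in}_{t+1}=\nu S_t\cdots S_1JU_0+(t+1)R_t.$$
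This agrees with the boundary value at $t=L$ and gives $r_t=R_t$. The right side is a convex combination of $\nu S_t\cdots S_1JU_0$ and $\nu(S_L\cdots S_{t+1})^TJU_1$, so $\|u_a\|\le\nu$.

Set $z_{a^\pm}=\xi_ae_0\pm u_a$. The test equations hold exactly, and the circuit equations contribute (12). The other two families contribute $\varphi/4+O(\varphi\nu^2)$.

**Part (ii).** Set $\xi_a=1$ if $a^+$ or $a^-$ belongs to $I$, and $\xi_a=0$ otherwise. Choose a flat program whose encoding is nearest to $\xi|_{\mathcal P}$, and let $V_I$ be the matrix it computes.

The presence equations of unknowns outside $I$ contribute exactly $\varphi(1-\mu(I))/2$. Let $\mathcal E$ be the contribution of all other equations. If $\mathcal E>\nu^2$, the claim holds because $2\gamma\le1$. Assume $\mathcal E\le\nu^2$.

By Jensen's inequality, each of the following is $O(\nu/\varphi)$:

- the mean of $\|z_v-\mathbf 1[v\in I]e_0\|$ under $\mu$;
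- the mean of $\|u_a\|$ under $\pi$;
- the mean residual norm of a test equation.

By the first two bounds, the items with exactly one unknown in $I$ have weight $O(\nu/\varphi)$. Hence $\mathbb E_\pi\|\bar z_a-\xi_ae_0\|=O(\nu/\varphi)$. Since $q_a=O(\pi_a)$, the third bound shows that $\xi$ fails only an $O(\nu/\varphi)$ fraction of the tests. By the proof of proximity, $\xi|_{\mathcal P}$ differs from the chosen program on an $O(\nu/\varphi)$ fraction of $\mathcal P$.

On $\mathcal P$, let $u^*$ agree with $u$ on the program's items and vanish elsewhere. Then $u-u^*$ is supported on the set of disagreements. By (2),
$$\|u_a\|\le\nu^{-1/2}\psi(u_a)+\tfrac12\nu^{1/2}.$$
The balance equations give $\mathbb E_\pi\psi(u_a)\le\nu^2/\varphi$, and $\pi_a=\Omega(1/|\mathcal P|)$ on $\mathcal P$. Therefore

$$\frac1{|\mathcal P|}\sum_{a\in\mathcal P}\|u_a-u_a^*\|=O(\nu^{3/2}/\varphi)=O(\nu\varphi). \tag{14}$$

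Now bound the loss of each circuit equation from below by (2), using the corresponding row of $R_t$. For $u^*$, the total is $\nu^2\gamma(1-\operatorname{corr}V_I)$ by (12) and (13). The rows of $R_t$ have norm at most $\nu$, so by (14), passing from $u^*$ to $u$ changes this total by $O(\nu^2\varphi)$. This proves (ii). □
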